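\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\VP}{\mathsf{VP}^0}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\pos}{\operatorname{pos}}

\title{The $\log\log k$ Threshold for Formulas with\\ an Explicit Number of Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
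\maketitle

\begin{abstract}
Reductions from weighted to unweighted model counting replace each weight by a
formula with a prescribed number $k$ of solutions. Let $\beta(k)$ be the fewest
terms or clauses in a DNF or CNF of this kind. Chandran, Gajjala and Meel proved
a lower bound that gives $\beta(k)\ge\log\log k-O(1)$ for numbers such as
$1010\cdots10$ in binary. \emph{How far can this bound be raised for a number
that one can write down?}

We show that $\log\log k$, with leading constant $1$, is a threshold. If $k$
consists of the first $n$ binary digits of a fixed algebraic irrational, then
$\beta(k)\ge(1-o(1))\log\log k$. Raising this to $(1+\varepsilon)\log\log k$ for
infinitely many $n$ would prove that the permanent is not in $\VP$, the
constant-free version of Valiant's class. The same implication holds for $3^n$,
for $n!$, and for every family whose individual digits are computable in the
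counting hierarchy. By contrast, the truncations of almost every real number
exceed the threshold by an unbounded factor. Our main tool is an unconditional
construction of monotone DNFs. It also gives $\beta(k)=(1+o(1))\log\log k$, with
no complexity assumption, for the truncations of every fixed non-dyadic rational
and of the Thue--Morse constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model counter takes a Boolean formula and returns the number of its solutions.
In many applications the variables carry weights, and one wants the total weight
of the solutions. Chakraborty, Fried, Meel and Vardi~\cite{CFMV} reduced the
weighted problem to the unweighted one by encoding each weight in a small
formula. A weight $\xi\in(0,1)$, rounded to $n$ binary digits, calls for a
formula with $k=\lfloor2^n\xi\rfloor$ solutions. Chandran, Gajjala and
Meel~\cite{CGM} asked how many terms or clauses such a formula must have.

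\begin{definition}[\cite{CGM}]
Among all DNFs and CNFs with exactly $k$ solutions, $\beta(k)$ is the least
number of terms or clauses. The same minimum over monotone DNFs is $\alpha(k)$.
The set of variables is arbitrary and may include variables that do not occur
in the formula.
\end{definition}

Logarithms are to base $2$. We write $\ell=\ell(k)$ for the ceiling of the
logarithm of the number of binary digits of $k$, so that
$\ell=\log\log k+O(1)$. The block count $bl(k)$ is the number of maximal runs of
ones among these digits. Improving on the $O(\log k)$ bound of~\cite{CFMV}, it
was shown in~\cite{CGM} that for $k\ge3$,
\begin{equation}\label{eq:cgm}
\log(bl(k)+1)\le\beta(k)\le\alpha(k)\le
\min\bigl\{20\sqrt{\log k}\,\log\log k,\ bl(k)+1\bigr\}.
\end{equation}
The left side is $\ell-O(1)$ for the weight $1/3$, and it is never more than
$\ell+O(1)$. The gap in~\eqref{eq:cgm} is exponential, so one might expect a much
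better lower bound for a less regular weight such as $1/\sqrt2$. We study how
much better a bound one can hope to prove. The following notion covers the
usual candidates.

\begin{definition}\label{def:explicit}
A set $\mathcal K$ of positive integers is \emph{explicit} if there is a language
$L$ in the counting hierarchy $\CH$ with the following property. Each
$k\in\mathcal K$ has a name $w$, a string of length bounded by a fixed polynomial
in $\ell(k)$, such that the digit of weight $2^i$ in $k$ is $1$ exactly when
$(w,i)\in L$. Here $i$ is written in binary.
\end{definition}

Since $\mathsf P\subseteq\CH$, this includes every family in which a single digit
can be computed from such a name and its position in polynomial time. It also
includes the numbers $3^n$ and $n!$~\cite{Bur}, and the numbers
$\lfloor2^n\xi\rfloor$ when $\xi$ is $\pi$ or a fixed positive algebraic
number~\cite{DP}.

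Write $\xi\in(0,1)$ as $\sum_{i\ge1}\xi_i2^{-i}$, with an expansion that does not
end in all ones. We say that $\xi$ has \emph{short runs} if the run of equal
digits starting at position $i$ has length $o(i)$. Non-dyadic rationals have
short runs. So do algebraic irrationals, by Ridout's theorem~\cite{Rid}: for such
$\xi$ and each $\varepsilon>0$, only finitely many pairs of positive integers
$(a,i)$ satisfy $|\xi-a2^{-i}|\le2^{-(1+\varepsilon)i}$.

\begin{theorem}[Main Result]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] If $\xi\in(0,1)$ has short runs, then
\[\beta(\lfloor2^n\xi\rfloor)\ge(1-o(1))\log n.\]
\item[(b)] If the permanent is in $\VP$, then for every explicit set $\mathcal K$
and all large $k\in\mathcal K$,
\[\beta(k)\le\alpha(k)\le\ell+O(\ell^{3/4}\log\ell).\]
\item[(c)] Let $\xi\in(0,1)$. If the map $i\mapsto\xi_i$ on $m$-bit positions has
fan-in-two Boolean circuits of size $O(m)$ and depth $O(\log m)$, then
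\[\beta(\lfloor2^n\xi\rfloor)\le\alpha(\lfloor2^n\xi\rfloor)\le
\log n+O\Bigl(\frac{\log n}{\log\log\log n}\Bigr).\]
\end{enumerate}
The error terms depend on $\xi$ or $\mathcal K$.
\end{theorem}

The hypothesis of (b) is believed to be false, and refuting it is a well-known
open problem. Parts (a) and (b) therefore show that the leading constant $1$ is
provable for algebraic weights, and that any larger constant would settle that
problem.

\begin{corollary}\label{cor:threshold}
For every algebraic irrational $\xi\in(0,1)$,
\[\liminf_{n\to\infty}\frac{\beta(\lfloor2^n\xi\rfloor)}{\log n}\ge1.\]
If the limit superior exceeds $1$ for even one such $\xi$, then the permanent is
not in $\VP$. The same conclusion follows if
$\beta(k)\ge\log\log k+(\log\log k)^{0.76}$ for infinitely many members of any
explicit set.
\end{corollary}

Parts (a) and (c) are unconditional. If a finite automaton computes $\xi_i$ from
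the binary expansion of $i$, then composing its transitions in a balanced tree
gives circuits as in (c). This closes the gap in~\eqref{eq:cgm} for the following
weights.

\begin{corollary}
If $\xi\in(0,1)$ has short runs and its digit sequence is $2$-automatic, then
$\alpha(\lfloor2^n\xi\rfloor)$ and $\beta(\lfloor2^n\xi\rfloor)$ are both
$(1+o(1))\log n$. This applies to every non-dyadic rational in $(0,1)$ and to the
Thue--Morse constant.
\end{corollary}

The bound in (b) does need a restriction such as explicitness, because a typical
weight lies far above the threshold. We prove this in Appendix~\ref{app:generic}.

\begin{proposition}\label{prop:generic}
For almost every $\xi\in(0,1)$, we have
$\beta(\lfloor2^n\xi\rfloor)/\log n\to\infty$.
\end{proposition}

We expect $\sqrt2$ to cross the threshold too. By Corollary~\ref{cor:threshold},
the following weak form of this expectation would already put the permanent
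outside $\VP$.

\begin{conjecture}\label{conj}
There is an $\varepsilon>0$ such that
$\beta(\lfloor2^n\sqrt2\rfloor)\ge(1+\varepsilon)\log n$ for infinitely many $n$.
\end{conjecture}

\paragraph*{Organization:} Section~\ref{sec:connection} describes monotone DNFs
by polynomials and reviews the earlier work that we use. Section~\ref{sec:lower}
proves part (a). Section~\ref{sec:upper} contains the construction and proves
parts (b) and (c). Section~\ref{sec:conclusion} lists open problems.

\section{Connection to Polynomials and Circuits}\label{sec:connection}

\subsection{Notation}
We write $[t]=\{1,\dots,t\}$. For a statement $E$, the value $[E]$ is $1$ if $E$
holds and $0$ otherwise. The digit of weight $2^i$ in $k$ is $d_i(k)$. For
$u\in\{0,1\}^m$ and $B\subseteq[m]$ we put
\[|u|=\sum_ju_j,\qquad\val u=\sum_j2^{j-1}u_j,\qquad u_B=\prod_{j\in B}u_j.\]
The indicator vector of $B$ is $\one_B$, and $\one$ is the all-ones vector.

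We set $\alpha(0)=0$. The splitting and lifting lemmas of~\cite{CGM} state that
$\alpha(a+b)\le\alpha(a)+\alpha(b+1)$ and $\alpha(2^ha)\le\alpha(a)$. Since
$\alpha(2)=1$, all integers $a,b,h\ge0$ satisfy
\begin{equation}\label{eq:ops}
\alpha(a+b)\le\alpha(a)+\alpha(b)+1,\qquad\alpha(2^ha)\le\alpha(a).
\end{equation}

\subsection{Ideals from Positive Polynomials}
By~\cite[Theorem 2.4]{CGM}, $\alpha(k)$ is the least number of sets $S_j$ for
which the ideal $\bigcup_j2^{S_j}$ has $k$ members. It is convenient to record
the Venn diagram of these sets in a polynomial. Call a multilinear polynomial
\emph{positive} if its coefficients are nonnegative integers.

\begin{lemma}\label{lem:ideal}
For a positive polynomial $f$ in $t\ge1$ variables, put
\[\kappa(f)=\sum_{z\in\{0,1\}^t,\ z\ne\one}(-1)^{t-|z|+1}\,2^{f(z)}.\]
Then $1\le\kappa(f)\le2^{f(\one)}$ and $\alpha(\kappa(f))\le t$.
\end{lemma}

\begin{proof}
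Let $f=\sum_Bc_Bz_B$. Take a universe with $c_B$ elements of type $B$ for each
$B\subseteq[t]$. It has $f(\one)$ elements. Let $S_j$ consist of the elements
whose type does not contain $j$. Then
$|\bigcap_{j\in J}S_j|=f(\one_{[t]\setminus J})$ for nonempty $J$, and
inclusion--exclusion gives $|\bigcup_j2^{S_j}|=\kappa(f)$.
\end{proof}

\subsection{Complexity-Theoretic Background}
A \emph{constant-free} arithmetic circuit has binary gates $+,-,\times$, and its
inputs are variables or the constants $0,\pm1$. The \emph{formal degree} is $1$ at
every input, is additive at product gates, and is the larger of the two incoming
values at the other gates. A family of polynomials is in $\VP$ if it has
constant-free circuits of polynomial size and polynomial formal degree. We use
the following known facts, which are collected
in~\cite[Theorem 1, Lemmas 1 and 2]{Koi11}. The first is due to
B\"urgisser~\cite{Bur}. The second combines Valiant's criterion
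with~\cite[Theorem 4.3]{Koi04}.

\begin{theorem}\label{thm:known}
Suppose that the permanent is in $\VP$.
\begin{enumerate}
\item[(i)] Every language in $\CH$ has Boolean circuits of polynomial size.
\item[(ii)] Let $P_N$ be multilinear in $N^{O(1)}$ variables, with coefficients in
$\{0,1\}$. Suppose that Boolean circuits of size $N^{O(1)}$ compute the
coefficient of a monomial from its exponent vector. Then
$(2^{p(N)}P_N)\in\VP$ for some polynomially bounded $p$.
\end{enumerate}
\end{theorem}

Deducing the hardness of the permanent from that of explicit integers is an
established idea. B\"urgisser~\cite{Bur} did so from superpolylogarithmic lower
bounds on straight-line programs for $n!$. The closest precedent for part (b) is
Koiran's work on the real $\tau$-conjecture~\cite{Koi11}, which combines
Theorem~\ref{thm:known} with the depth reduction of Agrawal and Vinay~\cite{AV}.
Section~\ref{sec:circuits} follows that route. Dutta, Saxena and
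Thierauf~\cite{DST} showed that a slight improvement over the trivial lower bound
for sums of squares would separate $\mathsf{VP}$ from $\mathsf{VNP}$, and our
grouping of the bits of an exponent is as in their work. Part (c) uses Valiant's
standard wire-removal argument~\cite{Val}.

What these tools produce is a short signed sum of products for each digit. The
new step is to turn such an expression into a monotone DNF, with one term for
each bit of the position and few other terms. From~\cite{CGM} we take the ideas
of storing digits in the sizes of intersections and of leaving the leading digits
for a later round. That paper stores digits in pairwise intersections, while we
use intersections of high order.

\section{Proof of Lower Bound}\label{sec:lower}

Multiplying $\xi$ by a fixed power of two shifts its digits and $n$ by a constant,
and preserves our hypotheses. From now on we assume $\xi\in[1/2,1)$, so that
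$k=\lfloor2^n\xi\rfloor$ has $n$ digits and $d_{n-i}(k)=\xi_i$.

The lower bound in~\eqref{eq:cgm} counts the summands of an inclusion--exclusion
formula. We also track where their exponents can lie. Put $t=\beta(k)+1$.

\begin{observation}\label{obs:ie}
There are sets $S_1,\dots,S_t$ of size at most $n+t$ and coefficients
$\epsilon_J\in\{0,\pm1\}$ such that
\[k=\sum_{\emptyset\ne J\subseteq[t]}\epsilon_J2^{|S_J|},\qquad
\text{where }S_J=\bigcap_{j\in J}S_j.\]
The family $(\epsilon_J)$ is determined by $O(t^2)$ bits.
\end{observation}

\begin{proof}
Take an optimal formula. For $j<t$, let $S_j$ be the set of variables missing
from its $j$th term or clause. For a DNF, apply inclusion--exclusion and let
$S_t=\emptyset$ be unused. Every term is satisfiable, so $2^{|S_j|}\le k$.

For a CNF, let $S_t$ be the set of all variables, and subtract from $2^{|S_t|}$
the number of solutions of the negated formula. Fixing one true literal of each
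clause in some solution shows that $k\ge2^{|S_t|-t}$.

In both cases the coefficients depend only on the kind of formula and on which
pairs of terms or clauses contain opposite literals.
\end{proof}

Define the \emph{depth} of a nonempty $J$ to be $\delta(J)=n+t-|S_J|\ge0$. Every
change of digit requires a depth near it.

\begin{observation}\label{obs:change}
If $i<n$ and $\xi_i\ne\xi_{i+1}$, then $i+t\le\delta(J)\le i+2t$ for some $J$.
\end{observation}

\begin{proof}
Otherwise every $|S_J|$ is at least $n-i+1$ or at most $n-i-t-1$. Then $k$ is at
distance less than $2^{n-i-1}$ from a multiple of $2^{n-i+1}$, and so
$d_{n-i}(k)=d_{n-i-1}(k)$.
\end{proof}

Give the pair $ab\subseteq[t]$ the length $|S_a\triangle S_b|$, and fix a minimum
spanning tree $\mathcal T$. Let $\mathcal T_y$ be the forest on $[t]$ formed by
its edges of length at most $y$. Let $\eta(y)$ be their total length, and let
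$Z_y$ be the union of the sets $S_a\triangle S_b$ over these edges. Thus
$|Z_y|\le\eta(y)$.

\begin{observation}\label{obs:tree}
If $\delta(J)\le x$, then $J$ lies in one component of $\mathcal T_{2x}$. For any
nonempty $J$, the set $S_J\setminus Z_y$ depends only on which components of
$\mathcal T_y$ are met by $J$.
\end{observation}

\begin{proof}
For $a,b\in J$ we have $|S_a\setminus S_b|\le|S_a|-|S_J|\le x$, so the pair $ab$
has length at most $2x$. By minimality of $\mathcal T$, so does each edge on the
tree path from $a$ to $b$. The second claim holds because $S_a\setminus Z_y$ is
constant on each component of $\mathcal T_y$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $0<y<x$. Suppose that $M$ edges of $\mathcal T$ have length in $(y,2x]$, and
that $V$ singletons have depth in $(y,x]$. Then the depths that are at most $x$
can be covered by $2^{M+1}+V+1$ intervals of length $y+\eta(y)$.
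\end{lemma}

\begin{proof}
By Observation~\ref{obs:tree}, we may treat each component $\Gamma$ of
$\mathcal T_{2x}$ separately. If $\Gamma$ contains $M_\Gamma$ of the $M$ edges,
it splits into $M_\Gamma+1$ components of $\mathcal T_y$. The depths of two sets
that meet the same components of $\mathcal T_y$ differ by at most $\eta(y)$. So
the components with $M_\Gamma\ge1$ need at most
$\sum2^{M_\Gamma+1}\le2^{M+1}$ intervals in total.

Now let $M_\Gamma=0$, $J\subseteq\Gamma$ and $\delta(J)\le x$. For any $a\in J$ we
have $\delta(\{a\})\le\delta(J)\le\delta(\{a\})+\eta(y)$. Hence $\delta(J)$ lies
in $[0,y+\eta(y)]$ or in one of $V$ further intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix an integer $q\ge2$ and let $n\to\infty$. We may assume $t\le2\log n$. Consider
the integers $j$ with $\sqrt{\log n}\le j\le\log n-1$. There are
$L=(1-o(1))\log n$ of them. For each, put $x=2^j$ and $y=2^{j-q}$. Let $M_j$ and
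$V_j$ be as in Lemma~\ref{lem:cover}, and let $H_j=\eta(y)/y$.

Since $\xi$ has short runs, for large $n$ each interval $(ry,(r+1)y]$ with
$0\le r\le2^q-2$ contains an $i$ with $\xi_i\ne\xi_{i+1}$. Also $2t\le y$. By
Observation~\ref{obs:change}, each of the $2^q-1$ intervals
$(ry,(r+2)y]\subseteq[0,x]$ contains a depth. An interval of length $y+\eta(y)$
meets at most $H_j+4$ of them. Therefore
\[2^{q-1}\le(2^{M_j+1}+V_j+1)(H_j+4)\le2^{M_j+4}(1+V_j)(1+H_j),\]
that is,
\begin{equation}\label{eq:scale}
q-5\le M_j+\log(1+V_j)+\log(1+H_j).
\end{equation}
An edge is counted in $M_j$ for at most $q+1$ values of $j$, and a singleton is
counted in $V_j$ for at most $q$ values. The contributions of one edge to
$\sum_jH_j$ form a geometric series with sum at most $2$. We
average~\eqref{eq:scale} over $j$, using concavity of the logarithm and $t\le3L$:
\[q-5\le\frac{(q+1)t}{L}+\log(1+3q)+\log7.\]
So $\liminf t/\log n\ge(q-8-\log(1+3q))/(q+1)$, which tends to $1$ as
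$q\to\infty$.
\end{proof}

\begin{remark}
This bound does not follow from the block count. If the digits of $\xi$ change
exactly at the positions $\lceil2^{\sqrt j}\rceil$, then $\xi$ has short runs and
$bl(\lfloor2^n\xi\rfloor)=O(\log^2n)$. The lower bound in~\eqref{eq:cgm} is then
$O(\log\log n)$, while ours is $(1-o(1))\log n$. In particular, $\beta(k)$ is not
bounded by a polynomial in $\log bl(k)$, contrary
to~\cite[Conjecture 1.4]{CGM}.
\end{remark}

\section{Proof of Upper Bounds}\label{sec:upper}

We regard a stretch of $2^m$ digits as a function of an $m$-bit position. We
first describe the functions that our construction can encode. We then show that
the digits in parts (b) and (c) are of this kind.

\subsection{Technical Preliminaries}

\begin{definition}
Let $m\ge2$ and $s\ge1$. A function $G:\{0,1\}^m\to\Z$ is \emph{$s$-simple} if
\[G=\sum_y\gamma_y\prod_jT_{y,j},\]
where the sum has at most $2^s$ summands, the $\gamma_y$ are integers with
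$|\gamma_y|\le2^{2^s}$, each product has at most $s/\log m$ factors, and each
factor is a $\{0,1\}$-valued function of at most $s/\log m$ coordinates.
\end{definition}

The following closure properties are immediate.

\begin{observation}\label{obs:closure}
A sum of $M$ $s$-simple functions is $(s+\log M)$-simple, and a product of two is
$2s$-simple. Multiplying an $s$-simple function by an integer of absolute value
at most $2^{2^s}$ makes it $(s+1)$-simple. Adding a dummy variable makes it
$2s$-simple.
\end{observation}

Our construction leaves unwanted digits behind, but they have a regular form. A
\emph{slice} is a function $\chi:\Z\to\{0,1\}$ given by
\[\chi(i)=[\,h\le i<h+2^\mu\text{ and }i-h\text{ has exactly }w
\text{ binary ones}\,]\]
for some integers $h,\mu,w\ge0$.

\begin{observation}\label{obs:slice}
For all large $m$, the following functions of $u\in\{0,1\}^m$ are
$m^{2/3}$-simple: the sign $(-1)^{|u|}$, the test $[\val u\in I]$ for any interval
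$I$, and $\chi(h'+\val u)$ for any slice $\chi$ and any $h'\in\Z$.
\end{observation}

\begin{proof}
Each can be computed by reading $u_1,\dots,u_m$ in order with $O(m)$ states, where
transitions may depend on the position. Parity and comparisons with constants need
$O(1)$ states. For a slice, write $h'-h=2^mh_1+h_0$ with $0\le h_0<2^m$. Besides
the two comparisons, add $h_0$ to $\val u$, keeping the carry and the number of
ones produced. The remaining digits of $h'-h+\val u$ depend only on the final
carry.

Cut the input into at most $\lceil\sqrt m\rceil$ segments of length at most
$\lceil\sqrt m\rceil$. Sum over all guesses for the states at the ends of the
segments, with one factor per segment checking the guess. The coefficient is the
output in the last state. This shows that the function is
$O(\sqrt m\log m)$-simple.
\end{proof}

For a few leftover digits we use a cruder bound, which holds for every integer.
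Its proof is in Appendix~\ref{app:crude}.

\begin{lemma}\label{lem:crude}
If $n\ge2$ and $0\le k<2^n$, then $\alpha(k)=O(\log^2n)$.
\end{lemma}

\subsection{From One Stretch of Digits to the Whole Number}

The central step encodes about $2^m$ simple digits with $m+O(s)$ terms. It makes
an error, but the error does not depend on the digits.

\begin{theorem}\label{thm:round}
There is an absolute constant $C\ge1$ with the following property. Let $m\ge C$
and $N$ be integers with $2^m\le N\le2^{m+1}$, and let $m^{2/3}\le s\le m$. Then
there is an integer combination $e$ of at most $Cm^2$ slices, with coefficients of
absolute value at most $2^{Cm}$, for which the following holds. Whenever
$a:\Z\to\Z$ is such that $a(\val u)$ and $a(N-2^m+\val u)$ are $s$-simple
functions of $u\in\{0,1\}^m$, the integer
\[K=\sum_{0\le i<N}a(i)2^i+\sum_{i\ge0}e(i)2^i\]
satisfies $1\le K\le2^{N+2^{Cs}}$ and $\alpha(K)\le m+Cs$.
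\end{theorem}

We postpone the proof to Section~\ref{sec:round} and first draw the consequences.
Since the error is known in advance and is itself simple, we can subtract it
from the digits before encoding them.

\begin{definition}
Let $k$ have $n$ digits. A \emph{window of order $m$} of $k$ is a function
$g(u)=d_{h+\val u}(k)$ on $\{0,1\}^m$, where
$\max\{0,n-2^{m+2}\}\le h\le n-2^m$.
\end{definition}

So a window of order $m$ consists of $2^m$ consecutive digits among the leading
$2^{m+2}$. The parameter $p$ in the next theorem absorbs the power of two in
Theorem~\ref{thm:known}(ii).

\begin{theorem}\label{thm:construction}
Let $s(m)=o(m)$ be nondecreasing and at least $m^{2/3}$ for large $m$. Let
$\ell=\ell(k)$, and let $p$ be an integer with $0\le p\le2^{\ell^{1/3}}$. Suppose
that $2^pg$ is $s(m)$-simple for every window $g$ of $k$ of every order
$m\in[\ell^{1/3},\ell]$. If $\ell$ is large enough in terms of the function $s$,
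then
\[\alpha(k)\le\ell+O(s(\ell)).\]
\end{theorem}

\begin{proof}
Let $k$ have $n$ digits. Put $n_1=n-p$, and let $a(i)=2^pd_{i+p}(k)$ for
$0\le i<n_1$ and $a(i)=0$ otherwise. Then
\[k=r+k',\qquad0\le r<2^p,\qquad k'=\sum_ia(i)2^i\ge2^{n-1}.\]

\emph{Choosing the stretches.} Given $n_j$, let $\ell_j=\lceil\log n_j\rceil$. As
long as $\ell_j\ge\ell^{1/3}+2$, define
\[s_j=2s(\ell_j),\qquad n_{j+1}=2^{\lceil Cs_j\rceil+1},\qquad
N_j=n_j-n_{j+1},\qquad m_j=\lfloor\log N_j\rfloor.\]
Since $s(m)=o(m)$, we have $\ell_{j+1}\le\ell_j/2$ and $n_{j+1}\le n_j/2$. So the
process runs for $j=1,\dots,R$ with $R\le\log\ell$, and
\[\ell^{1/3}\le\ell_j-2\le m_j\le\ell_j,\qquad n_j\le2^{m_j+2},\qquad
m_j^{2/3}\le s_j\le m_j.\]
Put $h_j=n_1-n_j$. The intervals $[h_j,h_{j+1})$ have lengths $N_j$ and partition
$[0,h_{R+1})$.

\emph{Subtracting the errors.} Let $e_j$ be given by Theorem~\ref{thm:round} for
$m_j,N_j,s_j$, and put
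\[a^*(i)=a(i)-\sum_{j=1}^Re_j(i-h_j).\]
Let $m=m_j$ and $[h,h+2^m)\subseteq[h_j,h_{j+1})$. The function $a(h+\val u)$ is
$2^p$ times a window of order $m$, so it is $s(m)$-simple. The difference $a-a^*$
is a combination of $O(\ell^2)$ slices with coefficients of absolute value at most
$2^{C\ell}$, and $\ell\le m^3$. By Observations~\ref{obs:closure}
and~\ref{obs:slice}, $a^*(h+\val u)$ is $(s(m)+O(\log m))$-simple, and hence
$s_j$-simple. Theorem~\ref{thm:round} therefore applies to
\[K_j=\sum_{0\le i<N_j}a^*(h_j+i)2^i+\sum_{i\ge0}e_j(i)2^i.\]

\emph{Adding the parts.} By the definition of $a^*$,
\[k'-\sum_{j=1}^R2^{h_j}K_j=\sum_{i\ge h_{R+1}}a^*(i)2^i=2^{h_{R+1}}k''\]
for some integer $k''$. Moreover
$0<2^{h_j}K_j\le2^{h_{j+1}+2^{Cs_j}}\le2^{n_1-n_{j+1}/2}$. The numbers $n_{j+1}/2$
are distinct integers, each at least $2$, so $\sum_j2^{h_j}K_j<2^{n_1-1}\le k'$.
Hence $0<k''<2^{p+n_{R+1}}$.

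Since $p+n_{R+1}\le2^{\ell^{1/3}+3}$, Lemma~\ref{lem:crude} gives
$\alpha(r)+\alpha(k'')=O(\ell^{2/3})$. By~\eqref{eq:ops},
\[\alpha(k)\le\sum_{j=1}^R(m_j+Cs_j)+O(\ell^{2/3})
\le\sum_{j=1}^R(\ell_j+\ell_{j+1})+O(\ell^{2/3})
\le\ell+4\ell_2+O(\ell^{2/3}).\]
Finally, $\ell_2=O(s(\ell))$.
\end{proof}

\subsection{Digits Computed by Small Circuits}\label{sec:circuits}

We begin with the unconditional case. Valiant's lemma~\cite{Val} says the
following. Suppose that an acyclic digraph has $E$ edges and that all its paths
have fewer than $2^\nu$ edges. Then for each integer $0\le r\le\nu$ one can delete
at most $rE/\nu$ edges so that all remaining paths have fewer than $2^{\nu-r}$
edges.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
A window of order $m$ of $\lfloor2^n\xi\rfloor$ has the form
$g(u)=\xi_{h'-\val u}$ with $2^m\le h'\le2^{m+2}$. Subtraction has circuits of
linear size and logarithmic depth~\cite{LF}, and so $g$ has such circuits too.
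Apply Valiant's lemma with $\nu=\log\log m+O(1)$ and a suitable constant $r$.
Deleting $O(m/\log\log m)$ wires reduces the depth to at most $\frac14\log m$. Each
gate then depends on at most $2m^{1/4}$ inputs and deleted wires.

Guess the values on the deleted wires. Test that the source of each deleted wire
evaluates to the guessed value, and that the output evaluates to $1$. For each
$u$, exactly $g(u)$ guesses pass all tests. For a fixed guess there are at most $m$
tests, each involving at most $2m^{1/4}$ coordinates of $u$. Combine them into at
most $\lceil\sqrt m\rceil$ factors, each involving $O(m^{3/4})$ coordinates.
Summing over the guesses shows that $g$ is $O(m/\log\log m)$-simple. Now apply
Theorem~\ref{thm:construction} with $p=0$.
\end{proof}

For part (b), put $b=\lceil m^{1/4}\rceil$ and split $u\in\{0,1\}^m$ into
$D=\lceil m/b\rceil$ consecutive groups $u^{(1)},\dots,u^{(D)}$ of at most $b$
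bits. Introduce a variable $X_{j,w}$ for each possible value $w$ of the $j$th
group. For $G:\{0,1\}^m\to\Z$, define
\[P_G=\sum_uG(u)\prod_{j=1}^DX_{j,u^{(j)}}.\]
The next lemma is a form of the reduction to depth four~\cite{AV,Koi11}. We give a
proof because we need to control both the coefficients and the groups on which
each factor depends.

\begin{lemma}\label{lem:depth}
If $P_G$ has a constant-free circuit whose size and formal degree are at most
$\sigma=2^{O(b)}$, then $G$ is $O(m^{3/4}\log m)$-simple.
\end{lemma}

\begin{proof}
Unfold the circuit into a formula. A \emph{parse tree} keeps the root, both
children of each kept product node, and one child of each kept $\pm$ node. Its
\emph{coefficient} is the product of its constant leaves, times $-1$ for each
subtraction whose second child is kept. Then $G(u)$ is the sum of the coefficients
of the parse trees whose variable leaves are $X_{1,u^{(1)}},\dots,X_{D,u^{(D)}}$,
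once each. By induction, the $i$th gate in a topological order has at most
$2^{id}$ parse trees if its formal degree is $d$. So there are at most
$2^{\sigma^2}$ parse trees.

Let $\theta=\lceil\sqrt m\rceil$. Visit the non-root nodes of such a tree from the
bottom up. Whenever at least $\theta$ variable leaves are still attached below the
current node, detach its subtree as a \emph{fragment}, and leave a hole labelled by
its gate. What remains at the root is the last fragment. Each fragment has fewer
than $2\theta$ variable leaves, and there are at most
$c=\lfloor D/\theta\rfloor+1=O(m^{1/4})$ fragments.

The \emph{skeleton} of the parse tree is the ordered rooted tree formed by its
fragments, where each fragment is labelled by its root gate and by the set of
groups at its variable leaves. There are at most
$c(4\sigma)^cc^D=2^{O(m^{3/4}\log m)}$ skeletons.

Fix a skeleton that occurs for some input. The parse trees for $u$ with this
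skeleton are obtained, once each, by choosing the fragments independently and
gluing them. The conditions on a fragment are these:
\begin{itemize}
\item it has the prescribed root gate and the prescribed left-to-right sequence of
hole labels;
\item its variable leaves are the $X_{j,u^{(j)}}$ for the prescribed groups $j$;
\item fewer than $\theta$ of these leaves lie below any of its non-root nodes.
\end{itemize}
Indeed, under these conditions the cutting procedure recovers the chosen
fragments from the glued tree. Coefficients multiply under gluing. So the skeleton
contributes a product of at most $c$ integer-valued functions, each depending on
at most $2\theta b=O(m^{3/4})$ coordinates of $u$.

Each of these functions is bounded by $2^{\sigma^2}$ in absolute value, because
varying one fragment of a fixed tree gives distinct parse trees. Using signs and
binary digits, write it as a combination of at most $2\sigma^2+2$ Boolean
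functions of the same coordinates, with coefficients $\pm2^i$ where
$i\le\sigma^2$. Multiplying out gives $2^{O(\sqrt m)}$ products per skeleton, with
coefficients of absolute value at most $2^{c\sigma^2}$. These bounds show that $G$
is $O(m^{3/4}\log m)$-simple.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Define the \emph{cost} of $g:\{0,1\}^m\to\{0,1\}$ as the least $\sigma$ such that,
for some integer $0\le p_g\le\sigma$, the polynomial $2^{p_g}P_g$ has a
constant-free circuit of size and formal degree at most $\sigma$. For each $b$,
consider the finitely many pairs $(m,g)$ where $\lceil m^{1/4}\rceil=b$ and $g$ has
a Boolean circuit with at most $2^b$ gates. Let $g_b$ have the largest cost among
them. The family $P_N=P_{g_b}$, with $b=\lceil\log N\rceil$, satisfies the
hypotheses of Theorem~\ref{thm:known}(ii). So there is an integer constant $c_0$
such that every one of these functions has cost at most $2^{c_0b}$.

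Let $k\in\mathcal K$ be large, and let $g$ be a window of $k$ of order
$m\in[\ell^{1/3},\ell]$. By Theorem~\ref{thm:known}(i), with the name of $k$ and
the offset of the window hard-wired, $g$ has a Boolean circuit of size
$\ell^{O(1)}\le2^b$. By Lemma~\ref{lem:depth}, $2^{p_g}g$ is
$O(m^{3/4}\log m)$-simple for some $p_g\le2^{c_0b}$.

Put $p=2^{c_0\lceil\ell^{1/4}\rceil}$. Then $p_g\le p\le2^{\ell^{1/3}}$ and
$\log p=O(m^{3/4})$. By Observation~\ref{obs:closure}, $2^pg$ is also
$O(m^{3/4}\log m)$-simple. Theorem~\ref{thm:construction} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}\label{sec:round}

Lemma~\ref{lem:ideal} allows only positive polynomials in the exponent, so our
first task is to express a simple function in these terms. A Boolean function may
have negative coefficients. On inputs of a fixed weight, however, it agrees with a
positive polynomial, and a triangular system lets us select the weight.

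\begin{lemma}\label{lem:exp}
If $G:\{0,1\}^m\to\Z$ is $s$-simple and $s\ge\log m$, then
\[G=\sum_{y=1}^Y\epsilon_y\,(2^{Q_y}-1),\]
where $Y\le2^{O(s)}$, each $\epsilon_y$ is $\pm1$, and each $Q_y$ is a positive
polynomial of degree at most $s/\log m$ with coefficients at most $2^{O(s)}$. The
implied constants are absolute.
\end{lemma}

\begin{proof}
Consider one factor $T$, depending on a set $B$ of $d\le s/\log m$ coordinates,
and let $w=\sum_{j\in B}u_j$. On Boolean inputs, $\binom wj$ is the $j$th
elementary symmetric polynomial in these coordinates, which is positive. The
matrix
\[W=\Bigl(2^{\binom ij}-1\Bigr)_{0\le i,j\le d}\]
is lower triangular with ones on the diagonal. So $W^{-1}$ has integer entries,
and by Cramer's rule they have $2^{O(d)}$ binary digits. We have
$[w=i]=\sum_j(2^{\binom wj}-1)(W^{-1})_{ji}$.

Let $F_i$ be the sum of the monomials $u_{B'}$ over all $B'\subseteq B$ with
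$|B'|=i$ and $T(\one_{B'})=1$. If $w=i$, then $T(u)=F_i(u)=2^{F_i(u)}-1$. Hence
\[T=\sum_{i,j}(W^{-1})_{ji}\,\bigl(2^{\binom wj}-1\bigr)\bigl(2^{F_i}-1\bigr).\]
This is an integer combination of at most $4(d+1)^2$ functions $2^Q$, where $Q$ is
positive, has degree at most $d$, and has coefficients at most $2$.

Substitute this into the expression for $G$ and multiply out. Exponents add, so
their degrees do not grow. Since $d\le m$ and each product has at most $s/\log m$
factors, we obtain $2^{O(s)}$ summands $\gamma2^Q$, where $\gamma$ has $2^{O(s)}$
binary digits and $Q$ has coefficients at most $2s$. Expand $\gamma$ in binary and
absorb each power of two into the constant term of $Q$. Finally, use
$2^Q=(2^Q-1)+(2^1-1)$.
\end{proof}

We now build the polynomial for Theorem~\ref{thm:round}. It has $m+1$ variables
that select a position, and $O(s)$ variables that select a summand of
Lemma~\ref{lem:exp}. All implied constants below are absolute.

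\paragraph{Selecting a position.}
Let $\lambda=N-2^m$. For $\bar u=(u_0,u)\in\{0,1\}\times\{0,1\}^m$, put
\[\pos(\bar u)=\lambda u_0+\val u,\qquad
G(\bar u)=(1-u_0)[\val u<\lambda]\,a(\val u)+u_0\,a(\lambda+\val u).\]
Since $0\le\lambda\le2^m$, we have
\begin{equation}\label{eq:pos}
\sum_{\bar u}G(\bar u)2^{\pos(\bar u)}=\sum_{0\le i<N}a(i)2^i.
\end{equation}
By Observations~\ref{obs:closure} and~\ref{obs:slice}, $(-1)^{|\bar u|}G(\bar u)$ is
$O(s)$-simple. Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:exp}
(-1)^{|\bar u|}G(\bar u)=\sum_{y=1}^Y\epsilon_y\bigl(2^{Q_y(\bar u)}-1\bigr),
\end{equation}
where $Y\le2^\rho$ and the $Q_y$ have degree at most $d$ and coefficients at most
$2^\rho$. Here we can take integers $4\le\rho=O(s)$ and $d=O(s/\log m)$ that depend
only on $m$ and $s$.

\paragraph{Selecting a summand.}
Take further variables $v=(v_0,\dots,v_{2\rho})$, so that there are $t=m+2\rho+2$
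in all. Let $\omega(v)=2v_0+v_1+\dots+v_{2\rho}$. The level $\omega(v)=\rho$
contains $\binom{2\rho}\rho$ points with $|v|=\rho$ and $\binom{2\rho}{\rho-2}$
points with $|v|=\rho-1$. Both numbers are at least $2^\rho$. So we can choose
distinct points $v^1,\dots,v^Y$ on this level with
\[(-1)^{t-|v^y|+1}=\epsilon_y.\]
Define
\begin{align*}
\Phi(\bar u)&=\sum_{|B|\le d}\bar u_B, &
f_0&=\pos(\bar u)+4^\rho\,\Phi(\bar u)\Psi(v),\\
\Psi(v)&=\sum_{I:\ \omega(\one_I)>\rho}v_I, &
f&=f_0+\sum_{y=1}^Y[v=v^y]\,Q_y(\bar u),
\end{align*}
where $[v=v^y]$ stands for its multilinear polynomial. The polynomial $f_0$ is
positive and depends only on $m$, $s$ and $N$.

\begin{observation}\label{obs:positive}
The polynomial $f$ is positive, and $f(\one)\le N+2^{O(s)}$.
\end{observation}

\begin{proof}
If $v^y=\one_{I_y}$, then
$[v=v^y]=\sum_{I\supseteq I_y}(-1)^{|I\setminus I_y|}v_I$. So a monomial
$\bar u_Bv_I$ receives a negative contribution only if $|B|\le d$ and
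$\omega(\one_I)>\rho$. These contributions total at most $Y2^\rho\le4^\rho$ in
absolute value, and the same monomial has coefficient $4^\rho$ in $f_0$.

For the second claim, $f(\one)=f_0(\one)$ and $\pos(\one)=N-1$. Also
$\Phi(\one)\le(m+2)^d=2^{O(s)}$ and $\Psi(\one)\le2^{2\rho+1}$.
\end{proof}

\begin{observation}\label{obs:difference}
$\kappa(f)-\kappa(f_0)=\sum_{0\le i<N}a(i)2^i$.
\end{observation}

\begin{proof}
The functions $f$ and $f_0$ agree unless $v=v^y$ for some $y$. There $\Psi(v)=0$,
so $f_0=\pos(\bar u)$ and $f=\pos(\bar u)+Q_y(\bar u)$. By the choice of the $v^y$,
\[\kappa(f)-\kappa(f_0)=\sum_{\bar u}(-1)^{|\bar u|}2^{\pos(\bar u)}
\sum_y\epsilon_y\bigl(2^{Q_y(\bar u)}-1\bigr).\]
Now use~\eqref{eq:exp} and~\eqref{eq:pos}.
\end{proof}

\begin{observation}\label{obs:error}
$\kappa(f_0)=\sum_{i\ge0}e(i)2^i$, where $e$ depends only on $m,s,N$ and is an
integer combination of $O(m^2)$ slices with coefficients of absolute value
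$2^{O(m)}$.
\end{observation}

\begin{proof}
Group the points $(\bar u,v)$ by the values of $u_0$, $|u|$, $v_0$ and $|v|$. There
are $O(m\rho)=O(m^2)$ groups, and the omitted point $\one$ forms a group by itself.
Within a group, the sign and the number
$h=\lambda u_0+4^\rho\Phi(\bar u)\Psi(v)$ are constant. A group with $|u|=w$
therefore contributes
\[\pm\binom{2\rho}{|v|-v_0}\sum_{u:\ |u|=w}2^{h+\val u}.\]
The last sum equals $\sum_i\chi(i)2^i$ for the slice $\chi$ with parameters
$h,m,w$. The binomial coefficient is at most $4^\rho=2^{O(m)}$.
\end{proof}

Observations~\ref{obs:difference} and~\ref{obs:error} give $K=\kappa(f)$. By
Observation~\ref{obs:positive} and Lemma~\ref{lem:ideal}, we have
$1\le K\le2^{N+2^{O(s)}}$ and $\alpha(K)\le t=m+O(s)$. This proves
Theorem~\ref{thm:round}.\qed

\section{Conclusion and Open Problems}\label{sec:conclusion}

The lower bound of~\cite{CGM} is asymptotically exact for every fixed non-dyadic
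rational weight. Its value there, $(1-o(1))\log\log k$, is also a lower bound for
every algebraic irrational weight. For explicit numbers in the sense of
Definition~\ref{def:explicit}, any improvement of the leading constant would show
that the permanent is not in $\VP$.

Conjecture~\ref{conj} is therefore likely to be hard. The opposite direction faces
no such obstacle, but we do not know whether
$\beta(\lfloor2^n\sqrt2\rfloor)=O(\log n)$. It would also be interesting to prove
the bound of Theorem~\ref{thm:main}(a) for $\pi$ or for $3^n$ without first
controlling their runs of digits.

Finally, Definition~\ref{def:explicit} concerns individual digits. It is not known
to cover every sequence of $n$-digit numbers that can be printed in time
polynomial in $n$. Does some such sequence cross the threshold?

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:crude}}\label{app:crude}

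We may assume that $k$ has exactly $n$ digits and that $n$ is large. Choose $b$
with $n/8<2^b\le n/4$, and take variables $z=(x,y)\in\{0,1\}^b\times\{0,1\}^b$. For
$u\in\{0,1\}^b$, let $z^u=(u,\one-u)$, and let $M_u$ be the product of the $b$
variables that equal $1$ at $z^u$. Consider the positive polynomials
\[f=\val x+|x|+|y|+\sum_uc_uM_u,\qquad c_u\in\{0,1\}.\]
They satisfy $f(\one)\le2^{b+1}+2b<n-1$, so $\kappa(f)<k$.

If $c_u=0$, then $f(z^u)=\val u+b$, and $f$ is strictly larger at every other point
$z\ge z^u$. Changing $c_u$ to $1$ doubles exactly the summands of $\kappa(f)$ with
$z\ge z^u$. It therefore changes $\kappa(f)$ by an odd multiple of $2^{\val u+b}$.
Start with all $c_u=0$ and choose them in increasing order of $\val u$. In this way
we make the digits of $k-\kappa(f)$ in positions $b,\dots,b+2^b-1$ vanish. Then
\[k=\kappa(f)+r+2^{b+2^b}k_1,\qquad0\le r<2^b,\qquad0\le k_1<2^{7n/8}.\]
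We have $\alpha(r)\le bl(r)+1\le b+1$. By Lemma~\ref{lem:ideal}
and~\eqref{eq:ops}, $\alpha(k)\le\alpha(k_1)+3b+3$. After $O(\log n)$ repetitions
the remaining number is bounded.\qed

\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

We use the notation of Section~\ref{sec:lower}. Fix an integer $A$, on which the
implied constants may depend. Suppose that $n$ is large and
$t=\beta(\lfloor2^n\xi\rfloor)+1\le A\log n$.

For each power of two $x\in[\sqrt n,n]$, put $y=x/\log^3x$. An edge of $\mathcal T$
has length in $(y,2x]$ for $O(\log\log n)$ values of $x$. By averaging, we can fix
$x$ so that only $M=O(\log\log x)$ edges have length in $(y,2x]$. Record the
following data:
\begin{itemize}
\item the number $t$, the coefficients $\epsilon_J$, and the forests $\mathcal T_y$
and $\mathcal T_{2x}$, using $O(t^2)$ bits;
\item the sets $S_j\cap Z_y$ up to renaming of elements, using
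$O(t^2y)=O(x/\log x)$ bits;
\item the number $\min\{2x,\ n+t-|S_J\setminus Z_y|\}$ for each nonempty $J$ that
lies in one component of $\mathcal T_{2x}$.
\end{itemize}
By Observation~\ref{obs:tree}, the last item needs only $t2^{M+1}=(\log x)^{O(1)}$
entries, each of $O(\log x)$ bits. So there are $2^{o(x)}$ possible records for
each $x$, over all $n$.

Since $|Z_y|\le ty<x$, the record determines which sets $J$ have $\delta(J)\le x$,
and it determines their depths. Hence it determines
\[\sum_{J:\ \delta(J)\le x}\epsilon_J2^{t-\delta(J)}.\]
By Observation~\ref{obs:ie}, this number is within $2^{2t-x}+2^{-n}$ of $\xi$. So
$\xi$ lies in a set of measure $2^{-x+o(x)}$ that depends only on $x$ and $A$. By
the Borel--Cantelli lemma, almost every $\xi$ lies in only finitely many of these
sets. Since $x\ge\sqrt n$, almost every $\xi$ has $t>A\log n$ for all large $n$.
This holds for every integer $A$, which proves the proposition.\qed

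\end{document}
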